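# Frequency cutoffs and Lipschitz constants of deep quantum re-uploading models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum re-uploading models with random parameters are biased towards low frequencies. This bias is usually described by a Gaussian profile, obtained by averaging over Haar-random layers. In this work, we determine the high-frequency content of an individual random model of fixed width and large depth $L$. We identify an explicit cutoff $K_L$ of order $\sqrt{L\log L}$. Frequencies slightly beyond the cutoff suffice to approximate the output uniformly, whereas stopping slightly short of it is asymptotically no better than using a constant. We compute the exact exponent of the approximation error in every $p$-norm, and find that the Gaussian profile fails beyond a second threshold. For the sensitivity to data, we obtain the asymptotics of all derivatives with exact constants, together with the deviation exponent of the Lipschitz constant. This sharpens the results of Barthe and Pérez-Salinas and corrects their $\sqrt L$ law. The theorems allow arbitrary data generators and require only a qualitative mixing condition on the layers.

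## 1 Introduction

Quantum re-uploading (QRU) models alternate trainable blocks with gates that encode a classical input [1]. Their outputs are generalized trigonometric polynomials whose largest frequency grows linearly with the number of layers $L$ [2]. The worst-case bound on the Lipschitz constant is linear as well [3]. These limits say little about the functions that a model outputs for typical parameters.

Barthe and Pérez-Salinas [4] addressed this question for Haar-random blocks. Their main result on expressivity is the vanishing of high frequencies: the spectrum has a Gaussian envelope of width $\sqrt L$. From it they derive an upper bound of order $\sqrt L$ on the average Lipschitz constant, and they leave the extension to unitary designs open. Mhiri et al. [5] then computed the variances of the Fourier coefficients for 2-designs and bounded them for approximate designs. Paul, Jeevanesan and Jung [6] obtained Gaussian asymptotics for the frequency redundancies that enter these variances. In the language of quantum walks with random coins, diffusion and moderate deviations are known for the averaged distribution [7, 8]. Such averages do not determine the largest slope of a given model, or the bandwidth needed to reproduce it at all inputs.

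In this work, we answer both questions for deep circuits of fixed width. Our first result gives the error made by restricting a typical output to frequencies below $aK_L$, for all $a>0$ and in all $p$-norms. In the uniform norm there is an abrupt transition at $a=1$. In the 2-norm the tail is Gaussian until $a$ reaches the dimension of the Hilbert space, and strictly lighter afterwards. The blocks need not be close to a design, and their distribution enters only through $K_L$.

Our second result concerns derivatives with respect to the data. The Lipschitz constant is asymptotic to $wK_L$, where $2w$ is the spectral width of the observable. Hence the $\sqrt L$ upper bound stated in [4] cannot hold at large depth. We also treat higher derivatives and upward deviations, and give a bound at finite depth that decays with the dimension.

Several ingredients are classical. The factor $\sqrt{\log L}$ has the same origin as in the Salem–Zygmund theorem [9], and the second threshold is analogous to freezing in the random energy model [10]. We use Gordin's martingale approximation [11] and the truncated second moment method. Bounding tails through complex arguments is standard in approximation theory, and has been applied to translation-invariant quantum walks [12]. For single-qubit signal processing, Wang and Liu [13] showed that two nearby inputs decorrelate after about $|x-x'|^{-2}$ layers. Our Lemma A.1 is an estimate of the same kind.

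Section 2 fixes notation. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Background

We consider the layered QRU model on $\mathbb C^N$, $N\ge2$, given by
$$
U(x)=e^{igx}W_L\cdots e^{igx}W_1,\qquad h(x)=\langle0|U(x)^\dagger HU(x)|0\rangle=\sum_\omega a_\omega e^{i\omega x}.
$$
The blocks $W_l$ are independent copies of a random unitary $W$. The generator $g\neq0$ is traceless and Hermitian, and the observable $H$ is not a multiple of the identity. We set
$$
\sigma_g^2=\frac{\operatorname{Tr}g^2}{N},\qquad w=\frac{\lambda_{\max}(H)-\lambda_{\min}(H)}2 .
$$
Adding a constant to $H$ affects none of our statements, so we assume $\|H\|=w$.

By a trigonometric polynomial we mean a finite sum of exponentials with arbitrary real frequencies. Its norm $\|f\|_p$ is the $p$-th root of the mean of $|f|^p$ over $\mathbb R$, and $\|f\|_\infty=\sup_{\mathbb R}|f|$. The Lipschitz constant is $\mathcal L(h)=\|h'\|_\infty$. We measure the high-frequency content by
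$$
\mathcal E_p(K)=\inf\{\|h-f\|_p:\ f\text{ is a trigonometric polynomial with frequencies in }[-K,K]\}.
$$
In particular, $\mathcal E_2(K)^2=\sum_{|\omega|>K}|a_\omega|^2$ and $\mathcal E_\infty(K)\le w$.

Let $\mu_1,\dots,\mu_D$ be a $\mathbb Z$-basis of the additive group generated by the eigenvalues of $g$. The harmonic case is $D=1$. We can write $g=\sum_j\mu_jg_j$, where the $g_j$ are commuting, linearly independent, traceless Hermitian matrices with integer eigenvalues. Let $\mathfrak t$ be their real span and $\mathbb T=\mathfrak t/\sum_j2\pi\mathbb Zg_j$. By the Kronecker–Weyl theorem, the line $x\mapsto xg$ is equidistributed in the torus $\mathbb T$.

Let $\mathfrak s$ be the space of traceless Hermitian matrices, of dimension $d=N^2-1$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Hilbert–Schmidt products and norms, and $\|\cdot\|$ for operator norms. The maps $\operatorname{Ad}V=V(\cdot)V^{-1}$, with $V$ unitary, form a group $G\cong PU(N)$ of orthogonal transformations of $\mathfrak s$. For $t\in\mathfrak t$, put
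$$
V_l(t)=e^{it}W_l,\qquad R_l(t)=\operatorname{Ad}V_l(t),\qquad Q_l(t)=R_l(t)\cdots R_1(t).
$$
The first two moments of a layer are
$$
M_t=\mathbb E\,R_1(t),\qquad \Phi_{t,s}(X)=\mathbb E\,R_1(t)XR_1(s)^T\quad(X\in\operatorname{End}\mathfrak s).
$$
For Haar blocks, $M_t=0$ and $\Phi_{t,t}$ is the orthogonal projection $\Pi(X)=\operatorname{Tr}(X)\,\mathrm{Id}/d$.

## 3 Expressivity in deep QRU models

### 3.1 Scrambling blocks and the cutoff frequency

We replace the Haar assumption by the following condition.

**Definition 3.1 (Scrambling blocks).** The blocks are *scrambling* if $\|\mathbb E\operatorname{Ad}W\|<1$ and $\Phi_{t,t}^k\to\Pi$ as $k\to\infty$, for every $t\in\mathfrak t$.

The first requirement says that $WXW^\dagger$ is not deterministic for any nonzero traceless observable $X$. The second says that, with the encoding gate frozen, the whole circuit approaches a 2-design as its depth grows. No rate is imposed.

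Exact 2-designs are scrambling. So is any distribution for which the products $W^\dagger W'$, with $W,W'$ in the support, generate a dense subgroup of $PU(N)$. Indeed, an average of vectors of equal length retains that length only if the vectors coincide, which gives $\|M_t\|<1$ and $\|\Phi_{t,t}-\Pi\|<1$. This covers products of rotations whose generators generate $\mathfrak{su}(N)$, with independent uniform angles in an arbitrarily short interval around zero.

Another example is the hardware-efficient block made of Haar single-qubit gates followed by an open chain of CZ gates, with $g$ a sum of single-qubit terms. Here $M_t=0$. The previous argument applies to pairs of consecutive layers, because the local gates and their conjugates by the CZ chain generate $PU(N)$.

**Definition 3.2 (Cutoff frequency).** For $t,\gamma\in\mathfrak t$, let
$$
u=(\mathrm{Id}-M_t^T)^{-1}\gamma,\qquad v(t,\gamma)=\frac{|u|^2-|M_t^Tu|^2}{d},\qquad v_*=\max_{t}v(t,g)>0 .
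$$
The cutoff frequency is
$$
K_L=\sqrt{2Dv_*\,L\log L}.
$$

If the blocks form a 1-design, then $v_*=N\sigma_g^2/(N^2-1)$. In Sections 3.2 and 3.3, we let $L\to\infty$ with $N$, $g$, $H$ and the distribution of $W$ fixed.

### 3.2 Vanishing high frequencies in typical QRU models

Our main result describes the spectrum of a single random circuit on the scale $K_L$.

**Theorem 3.1 (Typical frequency profile).** *Assume scrambling blocks. For every $p\in[1,\infty]$ and $a>0$,*
$$
-\frac{\log\mathcal E_p(aK_L)}{\log L}\ \longrightarrow\ I_p(a):=D\min_{0\le\alpha\le1}\left[\frac{\alpha^2}{2p}+\frac{(a-\alpha)^2}{4(N-1)}\right]
$$
*in probability, with $1/\infty=0$. Moreover, $\mathcal E_\infty(aK_L)\to w$ in probability for every $a<1$.*

Appendices A.5 and A.7 contain the proof. Evaluating the minimum for $p=\infty$ and $p=2$ gives the two cases of most interest.

**Corollary 3.1 (Two thresholds).** *With $o(1)$ denoting terms that vanish in probability,*
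$$
\mathcal E_\infty(aK_L)=\begin{cases}w-o(1),&a<1,\\[2pt] L^{-\frac{D(a-1)^2}{4(N-1)}+o(1)},&a>1,\end{cases}\tag{1}
$$
$$
\sum_{|\omega|>aK_L}|a_\omega|^2=L^{-\frac D{2N}\left(a^2+\frac{(a-N)_+^2}{N-1}\right)+o(1)}.\tag{2}
$$

Equation (1) identifies $K_L$ as the effective bandwidth of the model. For $a<1$, the frequencies above $aK_L$ carry a vanishing total weight. Nevertheless, on a small set of inputs they add up to oscillations of full amplitude, which no function of bandwidth $aK_L$ can follow.

For $K=aK_L$ with $a\le N$, the right side of (2) equals $\exp(-K^2/(4Nv_*L))$ up to a factor $L^{o(1)}$. For Haar blocks this is a Gaussian tail of variance $2\sigma_g^2L\,N^2/(N^2-1)$. Thus the profile of [4], with its variance multiplied by $N^2/(N^2-1)$, describes typical circuits in this range. Beyond $NK_L$, the typical tail is smaller than this Gaussian by a power of $L$.

### 3.3 Lipschitz constants

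Bernstein's inequality bounds the $r$-th derivative of a function of amplitude $w$ and bandwidth $K$ by $wK^r$. Random QRU models attain this value with $K=K_L$.

**Theorem 3.2 (Lipschitz constant and higher derivatives).** *Assume scrambling blocks. For every integer $r\ge1$,*
$$
\|h^{(r)}\|_\infty/K_L^r\longrightarrow w
$$
*in probability and in mean. In particular, for Haar or 2-design blocks,*
$$
\mathbb E\,\mathcal L(h)=(1+o(1))\,w\,\sigma_g\sqrt{\frac{2DN}{N^2-1}\,L\log L}.\tag{3}
$$

The proof occupies Appendices A.6 and A.7. As an example, one qubit with $g=Z/2$, a Pauli observable and Haar blocks has $\mathcal L(h)\sim\sqrt{L\log L/3}$.

Theorem 4.2 and Corollary 4.4 of [4] state that $\Lambda(h)=\sum_\omega|\omega||a_\omega|$ has mean $O(\sqrt L)$ for Haar blocks. Since $\Lambda(h)\ge\mathcal L(h)$, Equation (3) disproves these upper bounds. They are deduced in [4] from a Dirichlet law for the coefficients. Our proofs use no result from that paper.

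We next quantify how rarely the typical value is exceeded.

**Theorem 3.3 (Deviations of the Lipschitz constant).** *Assume scrambling blocks. For every $a>1$,*
$$
\operatorname{Prob}\big(\mathcal L(h)\ge a\,wK_L\big)=L^{-D(a^2-1)/2+o(1)} .
$$

Appendix A.6 proves both inequalities. For comparison, the tail estimate $\exp(-t^2/L^3)$ in the proof of Theorem 4.3 of [4] does not decay for deviations $t$ of order $K_L$.

### 3.4 Dependence on the number of qubits

The preceding limits keep $N$ fixed. We complement them with a bound valid for all widths and depths.

**Theorem 3.4 (Finite depth).** *Let the blocks be Haar distributed, and append a further independent Haar block $W_{L+1}$ before the measurement. Assume that the eigenvalue differences of $g$ are integers, the largest being $\omega_g$. Let $0<\delta<1$ and $\ell=\log(8\omega_gL/\delta)$. With probability at least $1-\delta$,*
$$
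\mathcal L(h)\le w\,\sigma_g\sqrt{\frac2{N-1}}\,\big(2\sqrt{L\ell}+\ell\big).
$$

The argument is given in Appendix A.8. For $n$ qubits, the bound carries a factor $2^{-n/2}$ that is absent from [4]. For fixed $\delta$ and $L\to\infty$, it exceeds the value in (3) by a factor of at most $\sqrt6+o(1)$.

## 4 Discussion

The exponents have a common interpretation. The torus $\mathbb T$ contains about $L^{D/2}$ nearly independent regions. In a fraction $L^{-D\alpha^2/2}$ of them, the circuit rotates with the input at angular speed $\alpha K_L$. These regions produce the first term of $I_p$. The second term is the cost of reaching the frequency $aK_L$ from a local spectrum centered at $\alpha K_L$. A typical circuit has no region with $\alpha>1$, and this constraint causes both thresholds in Corollary 3.1.

Non-harmonic generators raise the cutoff by a factor $\sqrt D$ at equal $v_*$, although the Gaussian part of the profile is unchanged. This gain refers to inputs on the whole real line. If the blocks and the generator preserve a subspace containing $|0\rangle$, the theorems apply within that subspace whenever their hypotheses hold there.

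Our results concern random parameters and do not restrict what training may achieve. They also leave open the exact behavior when $N$ grows with $L$, and the value of $\mathcal E_\infty$ inside the transition window at $a=1$.

## 5 Conclusions

A deep random QRU model behaves like a function of amplitude $w$ and bandwidth $K_L=\sqrt{2Dv_*L\log L}$. This single scale fixes its uniform approximability, the size of all its derivatives and the decay of its spectrum. The same laws hold for Haar blocks, designs and shallow hardware-efficient layers. Since $v_*$ depends only on the generator and the first moment of one block, the cutoff can be computed without simulating the deep circuit.

## A Proofs

Until Appendix A.8 the blocks are scrambling. Constants may depend on the model and on fixed auxiliary parameters, but not on $L$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $L$.

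For $z\in\mathfrak t+i\mathfrak t$, put
$$
\mathsf U(z)=e^{iz}W_L\cdots e^{iz}W_1,\qquad F(z)=\langle0|\mathsf U(z)^{-1}H\mathsf U(z)|0\rangle .
$$
The function $F$ is entire and $h(x)=F(xg)$. By equidistribution,
$$
\mathcal M_p(y):=\|h(\cdot-iy)\|_p=\|F(\cdot-iyg)\|_{L^p(\mathbb T)},
$$
where $\mathbb T$ carries its normalized measure. We first determine the growth of $\mathcal M_p$ and then deduce the theorems.

### A.1 Decorrelation of nearby inputs

**Lemma A.1.** *There are $C,c,r_0>0$ such that, for all $m$ and all $|t-s|\le r_0$,*
$$
\|M_t^m\|+\|\Phi_{t,t}^m-\Pi\|\le Ce^{-cm},\qquad\|\Phi_{t,s}^m\|\le Ce^{-cm|t-s|^2}.
$$

*Proof.* The norm $\|M_t\|<1$ does not depend on $t$. Each $\Phi_{t,s}$ is a contraction, and $\Phi_{t,t}\Pi=\Pi\Phi_{t,t}=\Pi$. Hence the continuous functions $t\mapsto\|\Phi_{t,t}^k-\Pi\|$ decrease to zero on $\mathbb T$. By Dini's theorem, some $k\ge2$ makes this norm at most $1/2$ for all $t$. This proves the first bound.

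For the second, it suffices to show $\|\Phi_{t,s}^k\|\le1-c|t-s|^2$ for small $|t-s|$. Suppose this fails. Then, along a sequence, $s=t+\epsilon\gamma$ with $|\gamma|=1$ and $\epsilon\to0$, and there are $X_0$ of norm one such that $X_j=\Phi_{t,s}^jX_0$ satisfies $|X_k|^2=1-o(\epsilon^2)$.

We have $|\Phi_{t,t}^kX_0|^2\le1-\frac34|X_0-\Pi X_0|^2$ and $\Phi_{t,s}=\Phi_{t,t}+O(\epsilon)$. After a change of sign, $X_0$ and $X_1$ therefore tend to $\mathrm{Id}/\sqrt d$. Moreover,
$$
\mathbb E|R_1(t)X_jR_1(s)^T-X_{j+1}|^2=|X_j|^2-|X_{j+1}|^2=o(\epsilon^2)\qquad(j=0,1).
$$
Write $\operatorname{ad}_\gamma=i[\gamma,\cdot]$, so that $R_1(s)=e^{\epsilon\operatorname{ad}_\gamma}R_1(t)$. With errors measured in mean square,
$$
R_1(t)X_jR_1(t)^T=X_{j+1}e^{\epsilon\operatorname{ad}_\gamma}+o(\epsilon)\qquad(j=0,1).\tag{4}
$$

The subspace $\{\operatorname{ad}_u:u\in\mathfrak s\}$ is invariant under conjugation by $G$, since $R\operatorname{ad}_uR^T=\operatorname{ad}_{Ru}$. The map $u\mapsto\operatorname{ad}_u$ is injective. Let $\operatorname{ad}_{u_j}$ be the orthogonal projection of $X_j$ onto this subspace. By (4), the vector $R_1(t)u_j$ has variance $o(\epsilon^2)$. This variance is at least $(1-\|M_t\|^2)|u_j|^2$, so $u_0,u_1=o(\epsilon)$. But projecting (4) for $j=0$ gives
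$$
R_1(t)u_0=u_1+\epsilon\gamma/\sqrt d+o(\epsilon),
$$
a contradiction. ∎

The next lemma lets a bounded number of outer layers orient the state and the observable.

**Lemma A.2 (Alignment).** *Let $O\subset\mathfrak t$ be open and nonempty, and let $\epsilon>0$. There exist $m$, $c>0$ and open balls $O_1,\dots,O_J\subset O$ with the following property. Let $Q_m'$ be an independent copy of $Q_m$, and fix any targets $A_j,A_j'\in G$. Call $j$ aligned if*
$$
\|Q_m(t)-A_j\|<\epsilon\quad\text{and}\quad\|Q_m'(t)-A_j'\|<\epsilon\qquad\text{for all }t\in O_j .
$$
*Then each $j$ is aligned with probability at least $c$, and some $j$ is aligned with probability at least $1-\epsilon$.*

*Proof.* Let $G_t$ be the closed group generated by the support of $R_1(t)$. The projector onto a $G_t$-invariant subspace of $\mathfrak s$ is fixed by $\Phi_{t,t}$, so the subspace is $0$ or $\mathfrak s$. Applied to the Lie algebra of $G_t$, this shows that $G_t$ is finite or equal to $G$.

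We have $\mathbb E[\operatorname{Tr}Q_k(t)\operatorname{Tr}Q_k(s)]=\operatorname{Tr}\Phi_{t,s}^k$. By Lemma A.1, this tends to $1$ if $s=t$ and to $0$ if $0<|t-s|\le r_0$. Hence, for some fixed blocks $W_1,\dots,W_k$ in the support, the analytic function $t\mapsto\operatorname{Tr}Q_k(t)$ is not constant. For almost every $t$, its value lies outside the countable set of sums of roots of unity. For such $t$, the element $Q_k(t)$ has infinite order and $G_t=G$.

Choose distinct such points $t_1,t_2,\ldots\in O$ at mutual distances at most $r_0$. For $i\ne j$, the closed group generated by the support of $(R_1(t_i),R_1(t_j))$ projects onto both factors of $G\times G$. Since $G$ is simple, Goursat's lemma shows that this group is $G\times G$ or the graph of a continuous automorphism. The differential of that automorphism would be a nonzero fixed point of $\Phi_{t_i,t_j}$, which Lemma A.1 excludes.

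The support therefore generates a dense subgroup of $G\times G$. It lies in no coset of a proper closed normal subgroup, because the quotient would be abelian and $G\times G$ is perfect. The Kawada–Itô theorem [14] states that, under these two conditions, convolution powers on a compact group converge weakly to Haar measure. Thus $Q_m(t_i)$ and $Q_m(t_j)$ converge jointly to independent Haar elements.

Let $\varphi\ge0$ be continuous on $G$, with Haar mean one, and supported within distance $\epsilon/2$ of the identity. Put
$$
Y_j=\varphi(A_j^{-1}Q_m(t_j))\,\varphi(A_j'^{-1}Q'_m(t_j)).
$$
As $m\to\infty$, we get $\mathbb EY_j\to1$ and $\mathbb EY_iY_j\to1$ for $i\neq j$. The convergence is uniform in the targets, since the translates of $\varphi$ form a compact family. Also $Y_j\le\|\varphi\|_\infty^2$. Consequently,
$$
\operatorname{Prob}(Y_j>0)\ge\frac{1-o(1)}{\|\varphi\|_\infty^2},\qquad \mathbb E\Big(\frac1J\sum_{j\le J}Y_j-1\Big)^2\le\frac{\|\varphi\|_\infty^2}J+o(1).
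$$
Choose $J$ large, and then $m$ large. Finally, choose balls $O_j$ around $t_j$ on which $Q_m$ varies by less than $\epsilon/2$, whatever the blocks. ∎

### A.2 Martingale expansion at complex inputs

Fix $C_0$. Take $t,\gamma\in\mathfrak t$ with $|\gamma|\le C_0$, a height $0\le y\le C_0\sqrt{\log L/L}$, and unit vectors $e,e'\in\mathbb C^N$. With $u$ and $v=v(t,\gamma)$ from Definition 3.2, set
$$
\eta_l=R_l^Tu+\gamma-u=(R_l-M_t)^Tu,\qquad C_l(y)=e^{yR_l^Tu}e^{y\gamma}e^{-yu}.
$$
The $\eta_l$ are bounded, independent and centered, and $\mathbb E|\eta_l|^2=dv$. Define $T_l(y)=V_lC_l(y)\cdots V_1C_1(y)$. Since $V_lC_l(y)=e^{yu}V_le^{y\gamma}e^{-yu}$,
$$
T_L(y)=e^{yu}e^{-y\gamma}\,\mathsf U(t-iy\gamma)\,e^{y\gamma}e^{-yu},\qquad T_l(-y)^\dagger=T_l(y)^{-1}.\tag{5}
$$
Let $\rho_l^+$ and $\rho_l^-$ be the orthogonal projectors onto $T_l(y)e$ and $T_l(-y)e'$. Put
$$
B_l=\rho_l^+-\rho_l^-,\qquad Z(t)=\sum_{l=1}^L\langle B_{l-1},\eta_l\rangle,\qquad\Gamma(t)=|T_L(y)e|\,|T_L(-y)e'| .
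$$
The partial sums of $Z(t)$ form a martingale with bounded increments for the filtration $\mathcal F_l=\sigma(W_1,\dots,W_l)$. We have $|B_l|^2\le2$, and (5) gives equality when $e\perp e'$.

**Lemma A.3.** *Fix $\kappa\in(0,1/2)$. The following statements hold uniformly in the parameters above and in $|\theta|,|\theta'|\le C_0\sqrt{\log L/L}$.*

*(a) Always $\log\Gamma=yZ+O(\log L)$, and w.o.p. $\log\Gamma=yZ+2(N-1)vLy^2+o(1)$.*

*(b) $\mathbb Ee^{\theta Z}\le(1+o(1))e^{\theta^2vL}$, with equality if $e\perp e'$.*

*(c) If $e\perp e'$ and $L^{\kappa-1/2}\le|t-s|\le r_0$, then*
$$
\mathbb Ee^{\theta Z(t)+\theta'Z(s)}=(1+o(1))\,\mathbb Ee^{\theta Z(t)}\,\mathbb Ee^{\theta'Z(s)}.
$$

*Proof.* Commutators of Hermitian matrices are anti-Hermitian. The Baker–Campbell–Hausdorff formula therefore gives
$$
C_l=\mathrm{Id}+y\eta_l+O(y^2),\qquad C_l^\dagger C_l=\mathrm{Id}+2y\eta_l+2y^2\eta_l^2+O(y^3).
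$$
Taking logarithms of norms, one layer at a time, yields
$$
\log\Gamma=yZ+y^2\sum_\pm\sum_{l=1}^L\Big(\operatorname{Tr}(\rho_{l-1}^\pm\eta_l^2)-\langle\rho_{l-1}^\pm,\eta_l\rangle^2\Big)+O(Ly^3).\tag{6}
$$
This proves the first part of (a).

We now control time averages. Let $\xi_l=\rho_l^\pm-\mathrm{Id}/N$ for either sign. Let $\xi_l'$ be the same object at the point $s$, again for either sign. We claim that, w.o.p., each of the sums
$$
\sum_{l<L}\xi_l,\qquad\sum_{l<L}(1-\Pi)(\xi_l\xi_l'^T)\ \ (s=t),\qquad\sum_{l<L}\xi_l\xi_l'^T\ \ (s\text{ as in (c)})\tag{7}
$$
is $O(L^{1-\kappa/4})$.

Take $k=\lceil L^{1-\kappa}\rceil$ and write $T_j(y)=V_j\cdots V_1P_j$. Then $P_jP_{j-1}^{-1}$ is $C_j$ conjugated by an $\mathcal F_{j-1}$-measurable unitary. Both $\mathbb EC_j$ and $\mathbb EC_j^\dagger C_j$ equal $\mathrm{Id}+O(y^2)$, and $ky^2\to0$. It follows that $\mathbb EP_k$ and $\mathbb EP_k^\dagger P_k$ equal $\mathrm{Id}+O(ky^2)$. Hence $\mathbb E|P_k-\mathrm{Id}|^2=O(ky^2)$.

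The same estimate holds for $-y$ and for any $k$ consecutive layers. Conditionally on $\mathcal F_{l-k}$, the vector $\xi_l$ thus differs from $R_l\cdots R_{l-k+1}\xi_{l-k}$ by $O(y\sqrt k)$ in mean. Therefore
$$
\mathbb E[\xi_l|\mathcal F_{l-k}]=M_t^k\xi_{l-k}+O(y\sqrt k),\qquad
\mathbb E[\xi_l\xi_l'^T|\mathcal F_{l-k}]=\Phi_{t,s}^k(\xi_{l-k}\xi_{l-k}'^T)+O(y\sqrt k).
$$
In the third case of (7), $k|t-s|^2\ge L^\kappa$. By Lemma A.1, every summand in (7) with $l\ge k$ has conditional mean $O(L^{-\kappa/4})$ given $\mathcal F_{l-k}$.

Subtract these conditional means. The terms in each residue class modulo $k$ are then $O(L^\kappa)$ bounded martingale differences. By Azuma's inequality, each class contributes $O(L^{3\kappa/4})$ w.o.p. Summing the $k$ classes and the first $k$ terms proves the claim.

By Azuma's inequality again, replacing the summands of (6) by their conditional means changes each inner sum by $O(L^{3/4})$ w.o.p. Using (7), $\mathbb E|\eta_l|^2=dv$ and $|\xi_l|^2=1-1/N$, each inner sum equals
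$$
L\Big(\frac{dv}N-v\Big(1-\frac1N\Big)\Big)+O(L^{1-\kappa/4})=(N-1)vL+O(L^{1-\kappa/4}).
$$
This completes (a).

The predictable covariation of $Z(t)$ and $Z(s)$ is
$$
\sum_{l<L}\big\langle B_l(t)B_l(s)^T,\ \mathbb E\,\eta_1(t)\eta_1(s)^T\big\rangle .
$$
By (7), w.o.p. and up to $O(L^{1-\kappa/4})$, it equals $v\sum_l|B_l|^2$ for $s=t$, and zero for $s$ as in (c).

Now let $Y$ be any martingale with $L$ increments of size $O(\sqrt{\log L/L})$ and predictable variation $\langle Y\rangle$. Expanding the conditional moment generating functions to second order gives
$$
\mathbb Ee^{Y-\langle Y\rangle/2}=1+o(1),\qquad\mathbb Ee^{2Y}\le L^{O(1)}.
$$
By the second estimate and Cauchy–Schwarz, the exceptional events contribute $o(1)$ to both $\mathbb Ee^Y$ and $\mathbb Ee^{Y-\langle Y\rangle/2}$. Taking $Y=\theta Z(t)$ gives (b), and taking $Y=\theta Z(t)+\theta'Z(s)$ gives (c). ∎

### A.3 Large values of the martingale

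**Lemma A.4.** *Take $\gamma=g$ and $e\perp e'$. For a fixed open ball $O\subset\mathfrak t$ and $\alpha,\epsilon>0$, let*
$$
\mathcal S=\big\{t\in O:\ Z(t)>\alpha\sqrt{2Dv(t,g)L\log L}\big\}.
$$
*If $\alpha<1$, then $\operatorname{vol}\mathcal S\ge L^{-D\alpha^2/2-\epsilon}$ with probability tending to one. If $\alpha\ge1$, then $\operatorname{Prob}(\mathcal S\ne\emptyset)\ge L^{-D(\alpha^2-1)/2-\epsilon}$ for large $L$.*

*Proof.* We may assume that $O$ has diameter at most $r_0$. Fix a small $\kappa>0$, and put
$$
\hat Z(t)=\frac{Z(t)}{\sqrt{2v(t,g)L}},\qquad\tau=\frac{\alpha\sqrt{D\log L}}{1-\kappa},\qquad X(t)=e^{\tau\hat Z(t)-\tau^2/2}\,\mathbf 1\{|\hat Z(t)-\tau|<\kappa\tau\}.
$$
On $O$, the function $X$ vanishes outside $\mathcal S$ and is at most $L^{D\alpha^2/2+O(\kappa)}$.

The indicator of $|\hat Z-\tau|\ge\kappa\tau$ is at most $\sum_\pm e^{\pm\kappa\tau(\hat Z-\tau)-\kappa^2\tau^2}$. By Lemma A.3(b), the truncation thus removes $O(e^{-\kappa^2\tau^2/2})$ from the mean. Hence $\mathbb EX(t)\to1$ uniformly. By Lemma A.3(c), $\mathbb EX(t)X(s)\le1+o(1)$ when $|t-s|\ge L^{\kappa-1/2}$. The remaining pairs have volume $O(L^{D(\kappa-1/2)})$.

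The average $\bar X$ of $X$ over $O$ therefore satisfies
$$
\mathbb E\bar X\to1,\qquad\mathbb E\bar X^2\le1+o(1)+CL^{D(\alpha^2-1)/2+O(\kappa)}.
$$
If $\alpha<1$ and $\kappa$ is small, then $\bar X\to1$ in probability, and the upper bound on $X$ gives the volume estimate. If $\alpha\ge1$, use $\operatorname{Prob}(\bar X>0)\ge(\mathbb E\bar X)^2/\mathbb E\bar X^2$. ∎

### A.4 Growth away from the real axis

For $b>0$, define
$$
y_b=\frac{b\log L}{K_L},\qquad q=\frac{N-1}D,\qquad\Psi_p(b)=qb^2+\max_{0\le\alpha\le1}\Big(\alpha b-\frac{D\alpha^2}{2p}\Big).
$$
Note that $v_*Ly_b^2=b^2\log L/(2D)$.

**Lemma A.5.** *For $p\in[1,\infty]$ and $b>0$, we have $\log\mathcal M_p(y_b)/\log L\to\Psi_p(b)$ in probability. For $\alpha>1$,*
$$
\operatorname{Prob}\big(\mathcal M_\infty(y_b)\ge L^{\alpha b+qb^2}\big)\le L^{-D(\alpha^2-1)/2+o(1)}.\tag{8}
$$

*Proof of the upper bounds.* Write $y=y_b$. By (5), $|F(t-iy\gamma)|$ is at most a constant times the largest $\Gamma$ over pairs $e,e'$ of basis vectors. Apply Lemma A.3(a,b), discarding the exceptional event by Cauchy–Schwarz. For each fixed $\nu>0$ we obtain
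$$
\mathbb E|F(t-iy\gamma)|^\nu\le L^{\nu^2b^2/(2D)+\nu qb^2+o(1)},\tag{9}
$$
uniformly in $t$ and in $|\gamma-g|=O(1/\sqrt{\log L})$. Here we used $v(t,\gamma)\le v_*+o(1)$.

Since $|F|^\nu$ is plurisubharmonic, its value at a point is at most its average over the complex ball of radius $L^{-1/2}$ around that point. Thus
$$
\mathcal M_\infty(y)^\nu\le CL^{D}\int_{\zeta\in\mathfrak t,\ |\zeta|\le L^{-1/2}}\int_{\mathbb T}|F(t-iyg-i\zeta)|^\nu\,dt\,d\zeta .
$$
By (9), the mean of the right side is at most $L^{D/2+\nu^2b^2/(2D)+\nu qb^2+o(1)}$. Markov's inequality with $\nu=\alpha D/b$ proves (8). Letting $\alpha\downarrow1$ gives the upper bound for $p=\infty$.

For finite $p$, take $\nu=\min(p,D/b)$ and use
$$
\mathcal M_p^p\le\mathcal M_\infty^{p-\nu}\int_{\mathbb T}|F(t-iyg)|^\nu dt.
$$
By (9) and Markov's inequality, the exponent of $\mathcal M_p$ is at most $qb^2+pb^2/(2D)$ if $pb\le D$, and at most $qb^2+b-D/(2p)$ otherwise. In both cases this is $\Psi_p(b)$.

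*Proof of the lower bound.* Let $\rho_0$ and $H_0$ be the traceless parts of $|0\rangle\langle0|$ and $H$. The $G$-orbit of each spans $\mathfrak s$. By equivalence of norms, there are a finite set $\mathcal A\subset G\times G$ and $c_1>0$ such that every linear map $\mathcal U$ on $\mathfrak s+i\mathfrak s$ satisfies
$$
\max_{(A,A')\in\mathcal A}\big|\operatorname{Tr}\big(H_0\,A'\mathcal UA\rho_0\big)\big|\ge c_1\|\mathcal U\|.\tag{10}
$$

Fix $\alpha\in(0,1)$ and a small $\epsilon>0$. Apply Lemma A.2 to $O=\{t:v(t,g)>(1-\epsilon)v_*\}$. Split the circuit into its first $m$, middle $L-2m$ and last $m$ layers. Let $\mathcal U(t)$ be conjugation by the product of the middle layers at $t-iyg$.

Form $Z$ and $\Gamma$ from the middle layers, with $e\perp e'$. Applying (5) to the traceless matrix $|e\rangle\langle e'|$ gives $\|\mathcal U(t)\|\ge c\,\Gamma(t)$. By Fubini's theorem, the set of $t\in O_j$ where the expansion of Lemma A.3(a) fails has expected volume smaller than every power of $1/L$. Combine this with Lemma A.4. With probability tending to one, every $O_j$ contains a set of volume at least $\frac12L^{-D\alpha^2/2-\epsilon}$ on which
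$$
\|\mathcal U(t)\|\ge L^{(1-2\epsilon)(\alpha b+qb^2)} .
$$
On a subset $\mathcal S_j$ of relative volume at least $1/|\mathcal A|$, a single pair $(A_j,A_j')$ attains the maximum in (10).

These sets and pairs depend only on the middle layers. Condition on those layers and use the pairs as targets for the outer layers. With probability at least $1-\epsilon$, some $j$ is aligned. The imaginary shift changes the outer factors by $O(my)=o(1)$. For small $\epsilon$, we conclude that
$$
|F(t-iyg)|\ge\tfrac{c_1}2\|\mathcal U(t)\|-w\qquad(t\in\mathcal S_j).
$$
Hence $\log\mathcal M_p/\log L\ge\alpha b+qb^2-D\alpha^2/(2p)-O(\epsilon)$ with probability at least $1-\epsilon-o(1)$. Let $\epsilon\downarrow0$ and optimize over $\alpha$. ∎

### A.5 Proof of the exponents in Theorem 3.1

We convert growth into approximation by a deterministic estimate.

**Lemma A.6.** *(a) If $K,y>0$ and $Ky\ge1$, there is a real trigonometric polynomial $f$ with frequencies in $[-K,K]$ such that, for all $p$ and all integers $r\ge0$,*
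$$
\|(h-f)^{(r)}\|_p\le C_rK^re^{-Ky}\mathcal M_p(y).
$$
*(b) If $0<\delta<y$ and $0<K<K'$, then, with $C$ depending only on $y/\delta$,*
$$
\mathcal M_p(y)\le C\big[e^{K\delta}\mathcal M_p(y-\delta)+e^{-K'\delta}\mathcal M_p(y+\delta)+e^{K'y}\mathcal E_p(K)\big].
$$

*Proof.* Multiplying Fourier coefficients by a Schwartz function of $\omega$ is a convolution with an integrable kernel. This operation is bounded for every $\|\cdot\|_p$, with a bound unchanged by translations and dilations of the multiplier. The coefficients of $h(\cdot-iy)$ are $e^{\omega y}a_\omega$. Fix a smooth real $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

(a) Put $\zeta=y(\omega-K)$. Let $h_+$ have coefficients $\chi(\zeta+1)a_\omega$, and let $f=h-2\operatorname{Re}h_+$. The frequencies of $f$ lie in $[-K,K]$. The multiplier taking $h(\cdot-iy)$ to $h_+^{(r)}$ is
$$
(iK)^re^{-Ky}\big(1+\zeta/(Ky)\big)^re^{-\zeta}\chi(\zeta+1).
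$$
Each function $\zeta^je^{-\zeta}\chi(\zeta+1)$ is Schwartz, and the bound follows.

(b) Let $\chi_1=\chi(\delta(\omega-K))$ and $\chi_2=\chi(\delta(\omega-K'))$. Split $h(\cdot-iy)$ according to $1=(1-\chi_1)+\chi_2+(\chi_1-\chi_2)$. The first piece arises from $h(\cdot-i(y-\delta))$ through the multiplier $e^{\omega\delta}(1-\chi_1)$, of norm at most $Ce^{K\delta}$. The second arises from $h(\cdot-i(y+\delta))$ through $e^{-\omega\delta}\chi_2$, of norm at most $Ce^{-K'\delta}$.

The third arises from $h$ through $e^{\omega y}(1-\chi_2)-e^{\omega y}(1-\chi_1)$, of norm at most $Ce^{K'y}$. This multiplier vanishes for $\omega\le K$. We may therefore subtract from $h$ any approximant with frequencies in $[-K,K]$ before applying it. ∎

The remaining step is the convex duality argument familiar from the Gärtner–Ellis theorem. The function $\Psi_p$ is strictly convex on $(0,\infty)$, with continuous derivative
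$$
\Psi_p'(b)=2qb+\min(1,pb/D).
$$
Let $a=\Psi_p'(b)$. For every $\alpha\in[0,1]$,
$$
ab-\Psi_p(b)\le(a-\alpha)b-qb^2+\frac{D\alpha^2}{2p}\le\frac{(a-\alpha)^2}{4q}+\frac{D\alpha^2}{2p},
$$
with equality at $\alpha=\min(1,pb/D)$. Hence $ab-\Psi_p(b)=I_p(a)$. Lemmas A.5 and A.6(a) now give $\mathcal E_p(aK_L)\le L^{-I_p(a)+o(1)}$ in probability.

For the converse, fix $\beta>0$ and put $a'=\Psi_p'(b+2\beta)$. Apply Lemma A.6(b) with $y=y_{b+\beta}$, $\delta=y_\beta$, $K=aK_L$ and $K'=a'K_L$. By strict convexity,
$$
\Psi_p(b)+a\beta<\Psi_p(b+\beta),\qquad\Psi_p(b+2\beta)-a'\beta<\Psi_p(b+\beta).
$$
By Lemma A.5, the first two terms on the right of Lemma A.6(b) are negligible. It follows that
$$
\mathcal E_p(aK_L)\ge L^{\Psi_p(b+\beta)-a'(b+\beta)-o(1)}.
$$
Letting $\beta\downarrow0$ gives the exponent $I_p(a)$.

The range of $\Psi_p'$ is $(0,\infty)$ for finite $p$, and $(1,\infty)$ for $p=\infty$. In the remaining case $p=\infty$, $a\le1$, the exponent is zero. Indeed, $\mathcal E_\infty$ is nonincreasing and bounded by $w$, and $I_\infty(a)\to0$ as $a\downarrow1$. ∎

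### A.6 Proof of Theorem 3.3 and of the first-derivative limit

*Upper bound.* Fix $1<\alpha<a'<a$, and choose $b>0$ with $\alpha+qb<a'$. Outside the event in (8), Lemma A.6(a) provides a real $f$ with frequencies in $[-a'K_L,a'K_L]$ and
$$
\|(h-f)^{(r)}\|_\infty=o(K_L^r)\qquad\text{for every }r\ge0.\tag{11}
$$
Then $\|f\|_\infty\le w+o(1)$. Bernstein's inequality, which follows from (13) below, gives $\|h^{(r)}\|_\infty\le(w+o(1))(a'K_L)^r$. Letting $\alpha\uparrow a$, we obtain, for $r\ge1$,
$$
\operatorname{Prob}\big(\|h^{(r)}\|_\infty\ge w(aK_L)^r\big)\le L^{-D(a^2-1)/2+o(1)}.\tag{12}
$$

*Lower bound.* Let $\partial_g$ denote the derivative on $\mathfrak t$ in the direction $g$. By equidistribution, $\mathcal L(h)=\sup_t|\partial_gF(t)|$. We have $\partial_g\mathsf U=i\mathsf US$, where $S(t)=\sum_{l=1}^LQ_l(t)^Tg$.

Take $y=0$, $\gamma=g$ and $e\perp e'$ in Appendix A.2. Then $B_l=Q_lB_0$, and the terms containing $u$ telescope:
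$$
Z(t)=\sum_{l=1}^L\big\langle B_0,\ Q_l^Tu-Q_{l-1}^Tu+Q_{l-1}^Tg\big\rangle=\langle B_0,S(t)\rangle+O(1).
$$
Thus the difference $\Delta(t)$ between the extreme eigenvalues of $S(t)$ is at least $Z(t)-O(1)$.

Fix $\epsilon>0$ and split $\mathsf U=\mathsf U_{\rm out}\mathsf U_{\rm mid}\mathsf U_{\rm in}$ as in Appendix A.4, with the same choice of $O$, $m$ and balls $O_j$. From now on, form $S$, $Z$ and $\Delta$ from the middle layers only. Then
$$
\partial_gF(t)=i\langle\psi|[H',S]|\psi\rangle+O(m),\qquad\psi=\mathsf U_{\rm in}|0\rangle,\quad H'=\mathsf U_{\rm mid}^\dagger\mathsf U_{\rm out}^\dagger H\mathsf U_{\rm out}\mathsf U_{\rm mid}.
$$

Given the middle layers and a point $t$, consider the plane spanned by a top and a bottom eigenvector of $S$. On this plane, $S$ equals $\frac\Delta2\sigma_z$ plus a scalar. Choose the target for $\mathsf U_{\rm out}$ so that $H'$ preserves the plane and acts on it as $w\sigma_x$. Choose the target for $\mathsf U_{\rm in}$ so that $\psi$ is the $+1$ eigenvector of $\sigma_y$. At these targets the commutator term equals $w\Delta$. Since $S$ is traceless, $\|S\|\le\Delta$. Alignment within $\epsilon$ therefore gives
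$$
|\partial_gF(t)|\ge(w-C\epsilon)Z(t)-O(m),
$$
with $C$ independent of $\epsilon$.

If $\alpha<1$, Lemma A.4 shows that, with probability tending to one, every $O_j$ contains a point with $Z\ge(1-\epsilon)\alpha K_L$. Choose the targets at these points and apply Lemma A.2 conditionally on the middle layers. Letting $\epsilon\downarrow0$ and $\alpha\uparrow1$, and using (12), proves that $\mathcal L(h)/K_L\to w$ in probability.

If $\alpha>a>1$, then $O_1$ contains such a point with probability at least $L^{-D(\alpha^2-1)/2-\epsilon}$. Conditionally, the index $1$ is aligned with probability at least $c$. For small $\epsilon$ and large $L$, this implies $\mathcal L(h)\ge awK_L$. Letting $\epsilon\downarrow0$ and then $\alpha\downarrow a$ matches (12) for $r=1$, which proves Theorem 3.3. ∎

### A.7 Completion of the proofs of Theorems 3.1 and 3.2

We use the classical interpolation formula of M. Riesz and Boas [15]. If $\phi$ has frequencies in $[-1,1]$, then
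$$
\phi'(x)=\sum_{k\in\mathbb Z}(-1)^kc_k\,\phi\big(x+(k+\tfrac12)\pi\big),\qquad c_k=\frac4{\pi^2(2k+1)^2},\quad\sum_kc_k=1.\tag{13}
$$
For $\phi=e^{i\omega x}$, this is the Fourier series of a triangular wave in $\omega$.

By a diagonal argument, (11) holds in probability for real polynomials $f$ with frequencies in $[-K,K]$, where $K/K_L\downarrow1$ sufficiently slowly. Every subsequence has a further subsequence along which these limits, and $\mathcal L(h)/K_L\to w$, hold almost surely. It suffices to argue along such a subsequence.

Choose $x_0$ nearly maximizing $|f'|$, and put $\phi(x)=\pm f(x_0+x/K)/w$. With the appropriate sign, $\|\phi\|_\infty\le1+o(1)$ and $\phi'(0)\to1$. All the weights $c_k$ are positive, so (13) at $x=0$ forces
$$
\phi\big((k+\tfrac12)\pi\big)\to(-1)^k\qquad\text{for every }k.
$$
In other words, $\phi-\sin\to0$ at each extremum of $\sin$. By (13), dominated convergence and induction, $\phi^{(r)}-\sin^{(r)}\to0$ at each extremum of $\sin^{(r)}$. Also $\|\phi^{(r)}\|_\infty\le1+o(1)$. Together with (11), this gives $\|h^{(r)}\|_\infty/K_L^r\to w$.

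For convergence in mean, Bernstein's inequality gives the deterministic bound $\|h^{(r)}\|_\infty\le w(2\|g\|L)^r$. For a sufficiently large fixed $a$, the event in (12) thus contributes $o(1)$ to the mean of $\|h^{(r)}\|_\infty/K_L^r$. Outside this event the ratio is bounded. This proves Theorem 3.2.

Finally, let $a<1$, and let $f_1$ be any approximant with frequencies in $[-aK_L,aK_L]$ and $\|h-f_1\|_\infty\le w$. Then $\|f_1\|_\infty\le2w$. Bernstein's inequality, applied to $f-f_1$ and to $f_1$, gives
$$
\|f^{(r)}\|_\infty\le K^r\|f-f_1\|_\infty+2w(aK_L)^r .
$$
Dividing by $K_L^r$ shows that $\liminf\mathcal E_\infty(aK_L)\ge w(1-2a^r)$. Since $r$ is arbitrary, $\mathcal E_\infty(aK_L)\to w$. This completes the proof of Theorem 3.1. ∎

### A.8 Proof of Theorem 3.4

Fix $x$ and put $P_l=W_{L+1}V_L(xg)\cdots V_{l+1}(xg)$ for $0\le l\le L$. These unitaries are independent and Haar distributed. With $\psi=P_0|0\rangle$,
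$$
h'(x)=\sum_{l=1}^LX_l,\qquad X_l=i\langle\psi|[H,P_lgP_l^\dagger]|\psi\rangle=-2\operatorname{Im}\langle\psi^\perp|P_lgP_l^\dagger|\psi\rangle .
$$
Here $\psi^\perp=H\psi-\langle\psi|H|\psi\rangle\psi$ is orthogonal to $\psi$ and has norm at most $w$.

Condition on $\psi$, so that the $X_l$ are independent. The vector $\phi=P_l^\dagger\psi$ is uniform on the unit sphere. Given $\phi$, the vector $P_l^\dagger\psi^\perp$ is uniform on a sphere of radius at most $w$ in $\phi^\perp\cong\mathbb R^{2N-2}$. A coordinate of a uniform unit vector in $\mathbb R^k$ has moment generating function at most $e^{\theta^2/(2k)}$. Therefore
$$
\mathbb E[e^{\theta X_l}|\psi]\le\mathbb E\exp\Big(\frac{\theta^2w^2|g\phi|^2}{N-1}\Big).
$$

In an eigenbasis of $g$, the ratio $|g\phi|^2/(N\sigma_g^2)$ is a convex combination of the $|\phi_j|^2$. Moreover, $\mathbb E|\phi_j|^{2k}\le k!/N^k$. By convexity, $\mathbb E|g\phi|^{2k}\le k!\,\sigma_g^{2k}$. Put $c=w\sigma_g/\sqrt{N-1}$. For $|\theta|<1/c$, summing the exponential series gives
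$$
\log\mathbb Ee^{\theta h'(x)}\le-L\log(1-c^2\theta^2)\le\frac{Lc^2\theta^2}{1-c|\theta|}.
$$
Optimizing the Chernoff bound for this sub-gamma estimate [16] yields
$$
\operatorname{Prob}\big(|h'(x)|>c(2\sqrt{L\ell}+\ell)\big)\le2e^{-\ell}.
$$

The function $h'$ is a real $2\pi$-periodic trigonometric polynomial of degree at most $K=\omega_gL$. Let $x_0$ maximize $|h'|$. M. Riesz's lemma [17] states that $|h'(x_0+s)|\ge\|h'\|_\infty\cos Ks$ for $|s|\le\pi/(2K)$. Hence $\|h'\|_\infty$ is at most $\sqrt2$ times the maximum of $|h'|$ over $4K$ equally spaced points. A union bound over these points has total failure probability at most $8Ke^{-\ell}=\delta$. ∎
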